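# The Price of a Single Loop in Multi-block Min-max Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for min-max bilevel problems with $m$ blocks draw a random block and take one step on its inner variables. We ask what this rule costs when the oracles are exact. With an inner loop of logarithmic length, $\widetilde O(\sqrt m\,\epsilon^{-2})$ oracle calls find an $\epsilon$-stationary point for small $\epsilon$. We prove that with one call per sampled block the optimal complexity is instead
$$\frac{m}{\epsilon^2}\exp\Big(-(1+o(1))\sqrt{2a\log m}\Big),\qquad a=-\log\big(1-\kappa^{-1/2}\big),$$
where $\kappa>1$ is the condition number of the upper-level objective. Thus the linear factor $m$ in existing single-loop guarantees can be improved by more than any power of $\log m$, but by no power of $m$. The lower bound holds for all randomized algorithms. The matching algorithm uses the rare blocks that happen to be sampled at geometrically shrinking intervals. Both bounds extend to $K=o(\log m)$ calls per sampled block, with $a$ replaced by $Ka$.

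## 1 Introduction

This paper concerns the multi-block min-max bilevel problem of Hu, Zhong and Yang [1]:
$$\min_x F(x):=\frac1m\sum_{i=1}^m F_i(x),\qquad F_i(x):=\max_{\alpha\in\mathcal A}f_i(x,\alpha,y_i(x)),\qquad y_i(x):=\arg\min_y g_i(x,y).\tag{1}$$
Here $\mathcal A$ is closed and convex, $f_i$ is strongly concave in $\alpha$, and $g_i$ is strongly convex in $y$.

The algorithms of [1] avoid inner loops. Each iteration draws $I$ random blocks and takes one step on their inner variables, using $B$ data samples per block. They need $O(\max\{m/(IB),1/\min(I,B)\}\epsilon^{-4})$ iterations. The factor $m$ arises because $x$ must move slowly enough for rarely visited blocks to keep up.

Is that slowdown forced by the single loop itself? To isolate this question we remove the data noise, and we allow unlimited memory and computation. We keep only two rules: blocks are drawn uniformly, and a drawn block receives at most $K$ oracle calls. For $K=o(\log m)$ and $\epsilon\le m^{-\Omega(1)}$, we show that the optimal number of iterations is
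$$T_K(m,\epsilon)=\frac m{\epsilon^2}\exp\Big(-(1+o(1))\sqrt{2Ka\log m}\Big).\tag{2}$$

A heuristic explains the rate for $K=1$. Suppose $x$ takes $S$ steps of length $\epsilon$ during every $m$ iterations. A typical block is then out of date by $S\epsilon$, and one call reduces its error by the factor $e^{-a}$. A block visited about $m,me^{-a},\dots,me^{-na}$ iterations ago has caught up if $e^{na}=S$. This pattern has probability about $e^{-an^2/2}$. Some block exhibits it when $an^2/2\le\log m$, that is, when $\log S\le\sqrt{2a\log m}$.

### 1.1 Related work

**Multi-block bilevel optimization.** The single-loop methods of [1, 2, 3] have complexity linear in $m$. Among them, [3] needs $O(m\epsilon^{-3}(I^{-3/2}+I^{-1}B^{-1/2}))$ iterations when individual samples are smooth. Multilevel Monte Carlo removes the dependence on $m$ by running inner loops on the sampled block [4]. Wang and Yang [5] prove lower bounds linear in $m$ for a family of block-coordinate schemes for convex compositional problems. Their obstruction is data noise, which is absent here.

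**Nonconvex finite sums.** If $\nabla F_i$ is available directly, $O(m+\sqrt m\epsilon^{-2})$ calls suffice [6], and this is optimal [7]. A square-root dependence also holds for finite-sum bilevel problems with one shared lower level [8].

**Loops and lower bounds.** For one block, Ji et al. [9] study how inner loops affect the complexity of particular bilevel algorithms. The closest lower-bound constructions are those for nonconvex strongly concave problems [10, 11], which insert a dual chain between consecutive primal coordinates. We arrange such chains in a tree with many length scales. We also use the zero-chain and random-rotation method of [12], smooth progress indicators in the spirit of [13], and the hard convex function of Drori and Taylor [14]. We know of no earlier lower bound in terms of $m$ and the number of calls per visit for exact oracles.

### 1.2 Our Contributions

Section 2 gives an algorithm attaining (2). To our knowledge, it is the first for (1) that uses one call per uniformly sampled block and has a leading term sublinear in $m$. It also tolerates data noise when batches are large. Section 3 proves the matching lower bound, including the constant in the exponent. The two results separate single-loop from double-loop methods by a factor $m^{1/2-o(1)}$. They also show that $\Theta(\log m)$ calls per visit are necessary and sufficient for a polynomial gain in $m$.

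## 2 Proposed Algorithm and Convergence Analysis

**Notations.** Norms are Euclidean or spectral, and $\Pi_{\mathcal A}$ is the projection onto $\mathcal A$. We write $\alpha_i(x)$ for the maximizer in (1) and $s_i(x)=(\alpha_i(x),y_i(x))$. A *call* to block $i$ at $(x,\alpha,y)$ returns $f_i$, $\nabla f_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ at that point. Constants $C$ never depend on $m,\epsilon,K$ or the dimensions.

**Definition 2.1.** In iteration $t$ of a *$K$-call method*, a block $i_t$ is drawn uniformly and independently of the past. The method sees $i_t$ and makes at most $K$ adaptive calls to it, at arbitrary points. Consider the randomized $K$-call methods whose output satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance, in every dimension. We let $T_K(m,\epsilon)$ be the infimum of their worst-case expected numbers of iterations.

**Assumptions.** The regularity conditions are those of [1].

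**Assumption 2.2.** The following hold for all $i$, with fixed positive constants satisfying $\mu_f<L_f$ and $\mu_g\le L_g$.

- On the whole space, $f_i$ is $L_f$-smooth, $\mu_f$-strongly concave in $\alpha$, and $C_f$-Lipschitz in $(x,y)$.
- $g_i$ is $L_g$-smooth and $\mu_g$-strongly convex in $y$. The maps $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are $L_{gg}$-Lipschitz.
- $F(0)-\inf F\le\Delta_F$ and $\|s_i(0)\|\le D_0$.

**Assumption 2.3.** We let $m\to\infty$, with $1\le K=o(\log m)$ and $\epsilon\le m^{-\gamma}$ for a fixed $\gamma>0$.

Put $\kappa=L_f/\mu_f$ and $a=-\log(1-\kappa^{-1/2})$. For a *state* $s=(\alpha,y)$, one call evaluates
$$G_i(x,s):=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .$$
Each factor is bounded and Lipschitz, so $G_i$ is too. We use three standard facts [1, Section 2.1 and Appendix A]: the maximizer of $f_i(x,\cdot,y)$ over $\mathcal A$ is $\kappa$-Lipschitz in $(x,y)$; the map $s_i$ is $C$-Lipschitz; and $\nabla F_i(x)=G_i(x,s_i(x))$.

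### 2.1 The Proposed Algorithm

The routine $\mathrm{Solve}(i,x,s)$ uses $n\ge4$ calls, which may be spread over several visits to block $i$. It takes one Newton step on $g_i(x,\cdot)$ from $y$, giving $y^+$. It then takes $n-2$ steps of the projected triple momentum method [15, 16] on $-f_i(x,\cdot,y^+)$ from $\alpha$, giving $\alpha^+$. Its last call evaluates $G_i(x,s^+)$, where $s^+=(\alpha^+,y^+)$.

**Lemma 2.4.** There is a constant $C_0$, independent of $n$, such that $\delta=\|s-s_i(x)\|$ implies $\|s^+-s_i(x)\|\le C_0(e^{-an}\delta+\delta^2)$.

Fix $\theta\in(0,1/2)$. Choose a constant integer $p\ge4$ so large that, for all $K\ge1$,
$$b:=\lfloor e^{aKp}/(2C_0)\rfloor\ge\max\{2,e^{(1-\theta)aKp}\}.$$
We take $n=Kp$, so one Solve occupies $p$ visits. It divides any error $\delta\le1/(2C_0b)$ by at least $b$.

Let $H$ be the largest integer with $b^{pH(H+1)/2}\le m^{1-\theta}$. For a small constant $c>0$, set
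$$S=b^H,\qquad N=\lfloor m/S\rfloor,\qquad\eta=c\epsilon/H.$$
Since $\log b=O(K)=o(\log m)$, we have $H\to\infty$ and
$$H=O(\sqrt{\log m}),\qquad S=m^{o(1)},\qquad\log S\ge(1-\theta-o(1))\sqrt{2Ka\log m}.\tag{3}$$

An epoch starts at a point $x_1$ and takes $S$ steps. It contains *rounds* numbered $2-S,\dots,S$, each of $N$ iterations. We put $x_j=x_1$ for $j<1$. Step $j\in\{1,\dots,S\}$ is prepared in the following windows of rounds:
$$W_{j,h}=\{j-b^h+1,\dots,j-b^{h-1}\}\quad(1\le h\le H),\qquad W_{j,0}=\{j\}.$$
The *anchor* of $W_{j,h}$ is $x_{j-b^h+1}$, which is known when the window opens.

> **Algorithm 1: one epoch, starting from $x_1$**
>
> 1. **Refresh.** As the blocks arrive, compute for every $i$ a state $\bar s_i$ with $\|\bar s_i-s_i(x_1)\|\le\eta$, and $\bar G_i=G_i(x_1,\bar s_i)$. Use gradient descent in $y$ and then projected gradient ascent in $\alpha$, starting from the previous $\bar s_i$.
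> 2. Assign the blocks to seats $1,\dots,m$ by a fresh uniform permutation. Group $j$ consists of seats $(j-1)N+1,\dots,jN$.
> 3. Run the rounds. Each block of group $j$ starts from a copy of $\bar s_i$. For $h=H,\dots,0$, it uses its first $p$ visits in $W_{j,h}$ to apply Solve at the anchor. It is eliminated if it receives fewer than $p$ visits in that window.
> 4. At the end of round $j\ge1$, if group $j$ has fewer than $S^2$ survivors, restart the epoch from $x_1$. Otherwise let $J_j$ be the $S^2$ survivors with the lowest seats, and let $\widehat G_i$ be their last evaluations. With the convention $0/0=0$, set
> $$\Delta_j=\frac1m\sum_{i=1}^m\bar G_i+\frac1{S^2}\sum_{i\in J_j}(\widehat G_i-\bar G_i),\qquad x_{j+1}=x_j-\eta\frac{\Delta_j}{\|\Delta_j\|}.$$

The first epoch starts at $0$ with zero states, and each later epoch starts at the preceding $x_{S+1}$. We stop after $\lceil2\Delta_F/(\eta\epsilon S)\rceil$ completed epochs. The output is uniform among their iterates $x_1,\dots,x_S$.

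The estimator $\Delta_j$ has the SVRG form [17]. Its sample consists of blocks whose visiting times let them catch up. Separate groups prevent the iterates from becoming correlated with the samples used later.

### 2.2 Convergence Analysis

We need the survivors to be numerous, accurate and representative. Proofs are in Appendix A. All statements are for sufficiently large $m$.

**Lemma 2.5.** Given the past, an epoch is completed with probability at least $1/2$.

**Lemma 2.6.** Every survivor $i$ of group $j$ satisfies $\|\widehat G_i-\nabla F_i(x_j)\|\le CH\eta$.

**Lemma 2.7.** Given the past of an epoch and its completion, $\mathbb E\|\Delta_j-\nabla F(x_j)\|\le CH\eta$ for each $j$.

**Theorem 2.8.** Under Assumptions 2.2 and 2.3, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ in $O(m\log^3m/(S\epsilon^2))$ expected iterations. Consequently,
$$T_K(m,\epsilon)\le m\epsilon^{-2}\exp\big(-(1-o(1))\sqrt{2Ka\log m}\big).$$

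**Corollary 2.9.** Let $K=1$, and suppose that the derivatives are estimated from batches of size $B$ with mean squared error at most $\sigma^2/B$, as in [1]. The same iteration bound holds with $B=O((1+\sigma^2)\epsilon^{-2}\log^2(1/\epsilon))$.

For comparison, we record what a routine use of SPIDER [6] gives with an inner loop.

**Proposition 2.10.** Under Assumption 2.2, if $K\ge C\log m$ and $\epsilon\le m^{-1/4}$, then $T_K(m,\epsilon)=O(\sqrt m\log^2m/\epsilon^2)$.

**Remark.** The lower-level constants do not enter the exponent. The Hessian oracle makes the lower level converge quadratically, so the dual variable is the bottleneck.

## 3 A Matching Lower Bound

The instance is a long primal chain, some of whose links are hidden. To expose a hidden link, a single block must solve a sequence of dual problems at decreasing length scales. Each of these problems becomes available only when the primal chain is sufficiently close to that link. Different blocks use independent dual coordinate systems, so they cannot share partial solutions.

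Design parameters are chosen afresh in this section. Proofs are in Appendix B. Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

### 3.1 The Hard Instance

Fix $\theta>0$ with $\mu:=\mu_f+3\theta<L:=L_f-4\theta$, and put $q=1-\sqrt{\mu/L}$. Fix an integer $k\ge2$. Our building block is a bounded and robust version of the function in [14, Corollary 3].

**Lemma 3.1.** There are $\varphi:\mathbb R^k\to\mathbb R$ with Lipschitz gradient and $\rho\in(0,q^k/3]$ such that:

- (a) $|\varphi|$ and $\|\nabla\varphi\|$ are bounded independently of $k$, and $-\theta I\preceq\nabla^2\varphi\preceq(L-\mu+\theta)I$.
- (b) The minimizer of $\frac\mu2\|w\|^2+\varphi(w)$ is $w^*=(q,q^2,\dots,q^k)$.
- (c) If $|w_l|<\rho$ for all $l\ge j$, where $1\le j\le k$, then $\varphi(w)=\varphi(w_1,\dots,w_j,0,\dots,0)$.

Let $b=\lceil C_1q^{-k}\rceil$, where $C_1\ge2$ is large and independent of $k$. Other constants may depend on $k$ and $\theta$. Put
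$$H=\Big\lceil\sqrt{(2K/k)\log_b(8Km)}+2K/k\Big\rceil.\tag{4}$$
Let $\Gamma$ be a $C^\infty$ nondecreasing function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

**The primal chain.** Take an ordered forest of $R$ complete $b$-ary trees of height $H$, with $R$ to be chosen. A node $v$ has height $h(v)$ and parent $\hat v$; leaves have height $0$. Write $v'\succeq v$ if $v'$ is $v$ or an ancestor of $v$. Write $v'>v$ if $v'$ is a later node of the same height.

A depth-first traversal enters and leaves every node. Number these events $1,\dots,n$, and call those of $v$ $\mathrm{in}(v)$ and $\mathrm{out}(v)$. Both receive the scale $r_j=b^{h(v)}$. Thus $n\le4Rb^H$.

If $j=\mathrm{out}(v)$ for a leaf $v$, let $P(j)=\{\mathrm{in}(v'):v'\succeq v\}$, which contains $j-1$. Otherwise let $P(j)=\{j-1\}$, with $P(1)=\emptyset$. For $z\in\mathbb R^n$, put $u_j=z_j/r_j$ and define
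$$\Lambda_j(z)=r_j\Phi(u_j)\prod_{l\in P(j)}\Gamma(u_l-2),\qquad\bar F(z)=\sum_{j=1}^n\big(r_j\nu(u_j)-\Lambda_j(z)\big),$$
where $\Phi(u)=10(2+\arctan u)$ and $\nu(u)=\int_u^\infty\Gamma(-t-1)\,dt$.

**Lemma 3.2.** We have $\bar F(0)-\inf\bar F\le72R(H+1)b^H$, $\|\nabla\bar F\|\le C\sqrt n$ and $\|\nabla^2\bar F\|\le CH$. If $j$ is the first index with $u_j<3$, then $\partial_j\bar F(z)\le-1$.

**The gates.** The following functions detect the current position of the traversal. Let $o_v=\Gamma(u_{\mathrm{in}(v)}-1)$, and set
$$D_v=\sum_{v'\succeq v}\Big[(1-o_{v'})^2+\sum_{v''>v'}o_{v''}^2\Big],\qquad\Theta_v=\Gamma\big(h(v)+2-4(H+2)D_v\big).$$
For a leaf $v$, also set $M_v=\Gamma(1-4(H+2)D_v)$.

**The dual variables.** Each node carries a vector $w_v\in\mathbb R^k$ with scale $s_v=b^{h(v)+1}$. The switch
$$\chi_v(w)=\Gamma\big(3w_{v,k}/(q^ks_v)-1\big)$$
turns on when the last coordinate of $w_v$ has been found. For a root $v$, put $\chi_{\hat v}\equiv1$. For $t\in[0,1]$, let $W(t)=\min_\omega\{\frac\mu2\|\omega\|^2+t\varphi(\omega)\}$. Define
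$$Q(z,w)=\bar F(z)+\sum_vs_v^2\Big[W(\Theta_v)-\Theta_v\,\chi_{\hat v}\,\varphi(w_v/s_v)\Big]+\sum_{v\text{ leaf}}M_v\,\Lambda_{\mathrm{out}(v)}\,(1-\chi_v).\tag{5}$$
The last sum cancels the exit link of the current leaf until its switch is on. Maximizing over $w$ restores $\bar F$ exactly.

**Lemma 3.3.**

- (a) $-(L-\mu+2\theta)I\preceq\nabla^2_{ww}Q\preceq2\theta I$.
- (b) $\|\nabla^2_{zz}Q\|,\|\nabla^2_{zw}Q\|\le CH^3$. Both $\|\nabla Q\|$ and $\|\nabla\bar F\|$ are at most $B_Q:=C(\sqrt n+H^2b^H)$.
- (c) $\max_w\{Q(z,w)-\frac\mu2\|w\|^2\}=\bar F(z)$. The maximizer $w(z)$ satisfies $\|w(z)\|\le B_Q/\mu$ and $w(0)=0$.

### 3.2 Complexity Analysis

We describe an optimistic schedule for discovering coordinates. A global counter $j$ says that $z_1,\dots,z_j$ are *revealed*. A counter $c_{i,v}$ says that the first $c_{i,v}$ coordinates of $w_v$ are revealed to block $i$. All counters start at zero.

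Each call to block $i$ makes the following simultaneous updates, using the old values.

- It increments $c_{i,v}$ for every $v$ such that $c_{i,v}<k$, $\mathrm{in}(v)\le j$, and either $v$ is a root or $c_{i,\hat v}=k$.
- It increments $j$ if $j<n$, unless $j+1=\mathrm{out}(v)$ for a leaf $v$ with $c_{i,v}<k$.

We pad every iteration to exactly $K$ calls. The schedule then depends only on the sequence of sampled blocks.

**Lemma 3.4.** Consider a call to block $i$, and let $\mathcal P$ set to zero the coordinates that remain unrevealed to it after the call. Then $Q=Q\circ\mathcal P$ on the open set where all coordinates unrevealed before the call have absolute value less than $\rho$.

**Lemma 3.5.** With probability at least $7/8$, the coordinate $z_n$ is unrevealed after $\lfloor Rm/2\rfloor$ iterations.

Random rotations force every method to respect this schedule, which gives the main result.

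**Theorem 3.6.** Under Assumptions 2.2 and 2.3,
$$T_K(m,\epsilon)\ge m\epsilon^{-2}\exp\big(-(1+o(1))\sqrt{2Ka\log m}\big).$$
Together with Theorem 2.8, this proves (2).

**Remark.** The hard instances have $\mathcal A=\mathbb R^d$, a trivial lower level and $F_1=\dots=F_m$. The difficulty therefore comes from neither noise nor disagreement among the block objectives.

The algorithms of [1] make one call to each of $I$ distinct random blocks per iteration. Waiting for these blocks takes at most $I(1+\log m)$ iterations of our model in expectation. Hence the theorem also bounds their total number of calls.

## 4 Conclusion and Future Work

With uniform block sampling and $o(\log m)$ calls per visit, problem (1) needs $m^{1-o(1)}\epsilon^{-2}$ iterations, and (2) identifies the subpolynomial saving. With $O(\log m)$ calls per visit, the dependence drops to $\sqrt m$ up to logarithms.

These results are asymptotic for fixed $\kappa>1$, and we make no claim about practical speed. The lower bound uses high-dimensional dual variables, so it does not cover the scalar quadratic duals in the AUC applications of [1]. We leave open the rate in bounded dual dimension, and the rate when the lower level offers only Hessian-vector products.

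## Appendix A. Convergence Analysis of Algorithm 1

*Proof of Theorem 2.8.* Since $F$ is $C$-smooth, a normalized step satisfies
$$F(x_{j+1})\le F(x_j)-\eta\|\nabla F(x_j)\|+2\eta\|\Delta_j-\nabla F(x_j)\|+C\eta^2.\tag{6}$$
Sum this over the $M\ge2\Delta_F/(\eta\epsilon)$ steps of the completed epochs. By Lemma 2.7,
$$\mathbb E\|\nabla F(\hat x)\|\le\Delta_F/(\eta M)+CH\eta\le\epsilon$$
when $c$ is small.

The refresh uses linearly convergent methods. The first refresh needs $O(\log(1/\epsilon))$ calls per block. Later ones start with error at most $CS\eta$, so they need $O(\log S)$ calls per block. Visiting every block once takes at most $m(1+\log m)$ iterations in expectation. The rounds of an epoch take at most $2m$ iterations.

By Lemma 2.5, the expected total is
$$O\Big(m\log m\log(1/\epsilon)+\frac{Hm\log^2m}{S\epsilon^2}\Big)=O\Big(\frac{m\log^3m}{S\epsilon^2}\Big),$$
where we used $\epsilon\le m^{-\gamma}$ and $S=m^{o(1)}$. Now apply (3) and let $\theta\downarrow0$. ∎

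### A.1 Proof of Lemma 2.4

The rate of the projected triple momentum method is known [16]. We prove the form needed here.

Let $\psi$ be the function to be minimized over $\mathcal A$, scaled to be $1$-smooth and $r^2$-strongly convex, with $r=\kappa^{-1/2}$. Put $q=1-r$ and $\ell=1-r^2$. Starting from $u_0=z_0$, iterate
$$z_{j+1}=\Pi_{\mathcal A}\big(qz_j+ru_j-\nabla\psi(u_j)/r\big),\qquad u_{j+1}=\frac{2rz_{j+1}+q[\ell u_j+r(z_{j+1}-qz_j)]}{1+r}.$$
The method is translation invariant, so assume that the minimizer is $0$. Let $v=\nabla\psi(0)$ and
$$\phi(u)=\psi(u)-\psi(0)-\langle v,u\rangle-\tfrac{r^2}2\|u\|^2 .$$
This function is convex and $\ell$-smooth. Define
$$g_j=\nabla\phi(u_j),\quad Z_j=rz_j,\quad n_{j+1}=qZ_j-g_j-Z_{j+1},\quad c_j=\langle n_j,Z_j\rangle .$$
For $j\ge1$, the vector $n_j-v$ is normal to $\mathcal A$ at $z_j$. Also $\langle v,\cdot\rangle\ge0$ on $\mathcal A$. Hence
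$$c_j\ge\langle v,Z_j\rangle\ge0,\qquad\langle n_j,Z_{j+1}\rangle\le c_j+c_{j+1}.$$

Let $P_j=u_j-g_j/\ell$ and $D_j=\phi(u_j)-\|g_j\|^2/(2\ell)$. The standard inequality
$$\phi(u')\ge\phi(u)+\langle\nabla\phi(u),u'-u\rangle+\|\nabla\phi(u')-\nabla\phi(u)\|^2/(2\ell)$$
gives $0\le D_j\le\langle g_j,P_j\rangle$ and $D_j-D_{j-1}\le\langle g_j,P_j-P_{j-1}\rangle$. The update gives $\ell(P_j-q^2P_{j-1})=2qZ_j-g_j-q^2n_j$. Combining the two inequalities with weights $1-q^2$ and $q^2$, we obtain
$$\ell(D_j-q^2D_{j-1})\le q^2\|Z_j\|^2-\|Z_{j+1}+n_{j+1}\|^2+q^2\langle n_j,Z_{j+1}+n_{j+1}-qZ_j\rangle .$$
The last inner product is at most $c_j+c_{j+1}+\frac12\|n_j\|^2+\frac12\|n_{j+1}\|^2$. Therefore
$$V_j:=\ell D_{j-1}+\|Z_j\|^2+c_j+\tfrac12\|n_j\|^2$$
satisfies $V_{j+1}\le q^2V_j$. Moreover, $V_1\le\ell D_0+\|qZ_0-g_0\|^2\le4\|z_0\|^2$. Thus $\|z_j\|\le2\sqrt\kappa\,e^{-a(j-1)}\|z_0\|$ after $j$ calls.

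In Solve, the Newton step gives $\|y^+-y_i(x)\|\le L_{gg}\delta^2/(2\mu_g)$. The maximizer $\bar\alpha$ of $f_i(x,\cdot,y^+)$ is therefore within $C\delta^2$ of $\alpha_i(x)$. With $z_0=\alpha$ and $\alpha^+=z_{n-2}$, we get $\|\alpha^+-\bar\alpha\|\le Ce^{-an}(\delta+C\delta^2)$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2.5

The window $W_{j,h}$ has $t$ iterations, where $mb^{h-H}/4\le t\le m$. A given seat is visited exactly $p$ times in it with probability
$$\binom tp m^{-p}(1-1/m)^{t-p}\ge\frac14\Big(\frac{b^{h-H}}{4p}\Big)^p .$$
The windows of one group are disjoint. So a seat survives with probability at least
$$C^{-(H+1)}b^{-pH(H+1)/2}\ge m^{\theta-1-o(1)}.$$
The number $X$ of survivors in a group thus has mean at least $m^{\theta-o(1)}\ge2S^2$.

Balls-in-bins counts are negatively associated, as are unions of independent families of such counts [18]. In particular, increasing functions of disjoint sets of counts have nonpositive covariance. The survival indicators are such functions, so $\operatorname{Var}X\le\mathbb EX$. By Chebyshev's inequality and a union bound, some group fails with probability at most $4S/\mathbb EX=o(1)$. ∎

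### A.3 Proof of Lemma 2.6

Let $\delta_h$ be the error of the state after window $h$, relative to that window's anchor. Let $\delta_{H+1}\le\eta$ be the error after the refresh, with anchor $x_1$.

The anchors of levels $h+1$ and $h$ are at most $b^{h+1}\eta$ apart. So the input error at level $h$ is at most $\delta_{h+1}+Cb^{h+1}\eta$. Downward induction gives
$$\delta_h\le\delta_{h+1}/b+Cb^h\eta\le C(H+2-h)b^h\eta .\tag{7}$$
The contraction by $b$ applies at every stage, because the input error is $O(bS\epsilon)$, which is below $1/(2C_0b)$ for large $m$. The anchor of level $0$ is $x_j$, and $G_i$ is Lipschitz. ∎

### A.4 Proof of Lemma 2.7

Condition on everything up to the end of the refresh. The sequence of visited *seats* is independent of the seating permutation, so condition on that sequence too. It determines whether the epoch is completed and which seats form each $J_j$. The permutation remains uniform.

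The point $x_j$ is now a function of the occupants of the seats forming $J_1,\dots,J_{j-1}$. Given those occupants, $J_j$ is a uniform sample of size $S^2$, without replacement, from the remaining blocks.

The vectors $\nabla F_i(x_j)-\bar G_i$ have norm at most $CS\eta$. Their mean over $J_j$ therefore differs from their mean over the remaining blocks by at most $CS\eta/\sqrt{S^2}=C\eta$ in expectation. At most $S^3$ blocks have been removed. So the latter mean differs from the mean over all blocks by at most $CS^4\eta/m\le C\eta$. Lemma 2.6 bounds the remaining error. ∎

### A.5 Proof of Corollary 2.9

Run Algorithm 1 with target $\epsilon/2$. Split each batch into $O(\log(1/\epsilon))$ parts of size $O(1+\sigma^2/\eta^2)$. For each derivative, use the estimate with the smallest median distance to the others. Chebyshev's and Hoeffding's inequalities make its error at most $\eta$, except with probability $\epsilon^{C'}$ for any chosen constant $C'$. Since $\eta^{-2}=O(\epsilon^{-2}\log(1/\epsilon))$, the batch size is as stated.

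The number of calls does not depend on the answers, and its expectation is polynomial in $1/\epsilon$. Replacing all exceptional answers by exact ones therefore changes the run with probability at most $\epsilon^2$. This costs $O(\epsilon^2)$, since $\nabla F$ is bounded.

With errors at most $\eta$, the contractive refresh reaches accuracy $C\eta$. Solve consists of a constant number of operations, each Lipschitz in the answers, so it incurs an extra error $C\eta$. This only changes the constant in (7). In Lemma 2.7, condition also on the independent noise seeds attached to the iterations. The rest of the proof is unchanged. ∎

### A.6 Proof of Proposition 2.10

Use epochs of $S=\lceil\sqrt m\rceil$ normalized steps of length $\eta=c\epsilon$. After the refresh, set $\Delta_1=\frac1m\sum_i\bar G_i$. For $j\ge2$, add to $\Delta_{j-1}$ the average of $\nabla F_i(x_j)-\nabla F_i(x_{j-1})$ over $S$ fresh iterations. Starting from $\bar s_i$, each difference is computed to accuracy $\eta/S$ with $O(\log S)$ calls in one visit.

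The sampling errors are martingale differences with second moment at most $C\eta^2/S$. The computation errors total at most $\eta$. Hence $\mathbb E\|\Delta_j-\nabla F(x_j)\|\le C\eta$, and (6) shows that $O(1+1/(S\epsilon^2))$ epochs suffice. Each takes $O(m\log^2m)$ expected iterations, apart from the first refresh, which takes $O(m\log m\log(1/\epsilon))$. For $\epsilon\le m^{-1/4}$, this gives the claim. ∎

## Appendix B. Analysis of the Lower Bound

*Proof of Theorem 3.6.* Fix $\theta$ and $k$. By (4), $H\to\infty$, $H=O(\log m)$, and
$$\log b^H=(1+o(1))\sqrt{2K\,\tfrac{\log b}{k}\,\log m}=o(\log m).\tag{8}$$

**Step 1: embedding.** Let $U\in\mathbb R^{d\times n}$ and $V_1,\dots,V_m\in\mathbb R^{d\times nk/2}$ be independent uniformly random matrices with orthonormal columns. For a large radius $Z$, put
$$\Psi(x)=\frac x{\|x\|}\int_0^{\|x\|}\Gamma(2-t/Z)\,dt,\qquad\Psi(0)=0.$$
This map is the identity on the ball of radius $Z$, and $\|\Psi\|\le2Z$. Its Jacobian has norm at most $1$ and is $C/Z$-Lipschitz. Define
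$$\hat f_i(x,\alpha)=Q\big(U^\top\Psi(x),V_i^\top\Psi(\alpha)\big)-\tfrac\mu2\|\alpha\|^2+4B_Q\sqrt{Z^2+\|x\|^2}.$$

The curvature of $\Psi$ and the last term contribute $O(B_Q/Z)$ to the Hessian. Take $Z$ large, independently of $d$. Lemma 3.3 then gives
$$-(L_f-\theta)I\preceq\nabla^2_{\alpha\alpha}\hat f_i\preceq-\mu_fI,$$
and the other Hessian blocks have norm at most $CH^3$.

For $Z>B_Q/\mu$, the point $\alpha=V_iw(U^\top\Psi(x))$ is stationary in $\alpha$, so it is the maximizer. Every block thus has the value function
$$\hat F(x)=\bar F(U^\top\Psi(x))+4B_Q\sqrt{Z^2+\|x\|^2}.$$
We claim that
$$|(U^\top\Psi(x))_n|<1\quad\Longrightarrow\quad\|\nabla\hat F(x)\|\ge1/2.\tag{9}$$
If $\|x\|\ge Z$, the gradient has norm at least $4B_Q/\sqrt2-B_Q\ge1$. Otherwise let $z=U^\top x$, and let $j$ be the first index with $u_j<3$. By Lemma 3.2, the derivative along column $j$ of $U$ is at most $-1+12B_Qb^H/Z\le-1/2$.

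**Step 2: scaling.** For a large constant $C_2$, set
$$\beta=C_2H^3,\qquad\tau=6\beta\epsilon,\qquad R=\Big\lfloor\frac{\Delta_F}{72\tau^2(H+1)b^H}\Big\rfloor .$$
By (8), $R\to\infty$. Take $\mathcal A=\mathbb R^d$, a scalar $y$, and
$$f_i(x,\alpha,y)=\tau^2\hat f_i\Big(\frac x{\beta\tau},\frac\alpha\tau\Big),\qquad g_i(x,y)=\frac{\mu_g}2y^2 .$$

We check Assumption 2.2. The $\alpha\alpha$ block of the Hessian is unchanged, and the remaining part now has norm at most $\theta$. So $f_i$ is $L_f$-smooth and $\mu_f$-strongly concave. Its Lipschitz constant in $x$ is at most $30\epsilon B_Q$. This tends to zero, because $n\le4Rb^H\le C/(\epsilon^2H^7)$ and $\epsilon H^2b^H\to0$. Lemma 3.2 gives $F(0)-\inf F\le\Delta_F$, and $s_i(0)=0$.

Finally, $\nabla F(x)=6\epsilon\nabla\hat F(x/(\beta\tau))$. So the bound in (9) becomes $3\epsilon$.

**Step 3: hiding the columns.** Let $T=\lfloor Rm/2\rfloor$. Run a method for $T$ iterations, padding with dummy calls if it stops earlier. Work in the variables of Step 1. Condition on the block sequence and the method's random bits, which fixes the revelation schedule.

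In an *ideal run*, each call is answered with $Q\circ\mathcal P$ in place of $Q$. Every query is then a function of the columns of $U,V_1,\dots,V_m$ revealed before it. The output, if there is one, is a function of the columns revealed by iteration $T$.

Given the revealed columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d-nk$. Its inner product with a given vector of norm at most $2Z$ has magnitude at least $\rho$ with probability at most $4Z^2/(\rho^2(d-nk))$.

Apply this to the images under $\Psi$ of all queries and the output. For large $d$, a union bound shows that all these inner products have magnitude below $\rho$ with probability at least $7/8$. On this event, Lemma 3.4 and induction show that the real and ideal runs coincide. The gradients agree because the identity in that lemma holds on an open set.

**Step 4: conclusion.** Suppose that the method uses at most $T/4$ expected iterations on every instance. Then it stops by iteration $T$ with probability at least $3/4$. By Step 3 and Lemma 3.5, its output satisfies the premise of (9) with probability at least $1/2$. Thus $\mathbb E\|\nabla F(\hat x)\|\ge3\epsilon/2$ for some fixed choice of the matrices. It follows that
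$$T_K(m,\epsilon)\ge\frac T4\ge\frac m{C\epsilon^2H^7b^H}.$$
Apply (8) and note that $H^7=e^{o(\sqrt{\log m})}$. Since $C_1$ does not depend on $k$, we have $(\log b)/k\to\log(1/q)$ as $k\to\infty$. Finally, $\log(1/q)\to a$ as $\theta\downarrow0$. ∎

### B.1 Proof of Lemma 3.1

Let $\ell=L-\mu$ and $c=\sqrt{\mu L}$. Let $A$ be the matrix with columns
$$A_j=\mu\sum_{l<j}q^le_l+cq^je_j\quad(1\le j\le k),\qquad A_{k+1}=\mu w^* .$$
For a small $\xi>0$, put $d_1=0$ and $d_{j+1}-d_j=c(c-\mu)q^{2j}/\ell+\xi$. With $\lambda$ ranging over the probability simplex in $\mathbb R^{k+1}$, define
$$\phi(w)=\max_\lambda\Big\{-\langle A\lambda,w\rangle-\frac{\|A\lambda\|^2}{2\ell}-\langle d,\lambda\rangle\Big\}.$$
This is the Moreau envelope of a maximum of affine functions, so it is convex and $\ell$-smooth. Its gradient is $-A\lambda$ at any maximizer, and has norm at most $c/\sqrt{1-q^2}$.

Suppose that $|w_l|<\rho$ for all $l\ge j$, and let $i>j$. The vector $A_j-A_i$ vanishes before coordinate $j$. Its only positive entry is $(c-\mu)q^j$, in coordinate $j$. Since $A\lambda\ge0$ and $(A\lambda)_j\le cq^j$, we have
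$$\langle A\lambda,A_j-A_i\rangle\le c(c-\mu)q^{2j}.$$
Moving mass from $\lambda_i$ to $\lambda_j$ therefore increases the objective at rate at least $\xi-C\rho$, which is positive for small $\rho$. So all maximizers are supported on $\{1,\dots,j\}$, both for $w$ and for its truncation. This proves (c) for $\phi$.

Next take $w=w^*$ and $\lambda=e_{k+1}$, and write $\Sigma_j=\sum_{l=j}^kq^{2l}$. Moving mass to $\lambda_j$ changes the objective at rate
$$-\frac L\ell(cq^{2j}-\mu\Sigma_j)+\frac{c(c-\mu)}\ell\Sigma_j+(k+1-j)\xi=-\frac{cL}\ell q^{2k+2}+(k+1-j)\xi .$$
Here we used $L\mu+c(c-\mu)=cL(1-q^2)$. The rate is negative for small $\xi$, so $\nabla\phi(w^*)=-\mu w^*$.

Finally, set $\varphi=M\tanh((\phi-\phi(w^*))/M)$. The outer function has first derivative in $(0,1]$, equal to $1$ at zero, and second derivative at most $1/M$ in magnitude. A large $M$, independent of $k$, gives (a). Property (c) and the gradient at $w^*$ are preserved. Since $\mu>\theta$, the function in (b) is strongly convex, so (b) follows. ∎

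### B.2 Proof of Lemma 3.2

We have $\nu\ge0$, $0<\Phi<36$, $\bar F(0)\le0$ and $\sum_jr_j=2R(H+1)b^H$. This gives the gap.

A coordinate $z_l$ occurs in $\Lambda_l$ and $\Lambda_{l+1}$. If $l=\mathrm{in}(v)$, it also occurs in the exit links of the $r_l$ leaves below $v$, each of scale $1$. The scales of all these links sum to at most $(b+2)r_l$. Differentiation in $z_l$ contributes a factor $1/r_l$, so $|\partial_l\bar F|\le C$. Each link has at most $H+2$ variables, all of scale at least $1$. Hence the absolute row sums of the Hessian are at most $CH$.

Every term of $\bar F$ is nonincreasing in every coordinate. At the first index with $u_j<3$, the product in $\Lambda_j$ equals $1$. Thus $\partial_j\bar F\le\nu'(u_j)-\Phi'(u_j)$. This is at most $-1$, because $\Phi'\ge1$ on $[-3,3]$ and $\nu'=-1$ on $(-\infty,-2]$. ∎

### B.3 Proof of Lemma 3.3

We first record three properties of the gates.

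1. **Nesting.** Since $D_{\hat v}\le D_v$, the condition $\Theta_v\ne0$ implies $\Theta_{\hat v}=1$ for every non-root $v$. Likewise, $M_v\ne0$ implies $\Theta_v=1$.
2. **One path.** If $\Theta_v\ne0$, then $D_v<1/4$. So $o_v>1/2$, and $o_{v'}<1/2$ for all $v'>v$. At most one node of each height therefore has a nonzero gate. By nesting, these nodes form a path from a root. Where a gate vanishes, so do its derivatives.
3. **Derivatives.** $D_v$ is a sum of squares of functions of distinct single coordinates, each of scale at least $b^{h(v)}$. Its Hessian is diagonal, with norm at most $Cb^{-2h(v)}$, and $\|\nabla D_v\|\le C\sqrt{D_v}\,b^{-h(v)}$. Hence $\|\nabla\Theta_v\|\le CH/s_v$ and $\|\nabla^2\Theta_v\|\le CH^2/s_v^2$. The same bounds hold for $M_v$.

(a) The part of $\nabla^2_{ww}Q$ without derivatives of switches is block diagonal, with blocks $-\Theta_v\chi_{\hat v}\nabla^2\varphi$. The remainder is block tridiagonal along the path in property 2. Since $s_{\hat v}=bs_v$, and $s_v=b$ at leaves, its blocks have norm $O(1/(bq^k))$, with a constant independent of $k$. For large $C_1$, the remainder has norm at most $\theta$. Now apply Lemma 3.1(a).

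(b) By strong convexity, the minimizer $\omega(t)$ defining $W(t)$ is Lipschitz in $t$. So $W'(t)=\varphi(\omega(t))$ is bounded and Lipschitz. At any point, at most $H+2$ summands of (5) beyond $\bar F$ contribute. By property 3, each has gradient at most $CHb^H$, and its $zz$ and $zw$ derivatives are at most $CH^2$. Combine this with Lemma 3.2.

(c) Set $w_v(z)=s_v\omega(\Theta_v(z))$. If $\Theta_v=1$, then $w_v(z)=s_vw^*$, so $\chi_v\equiv1$ near $w(z)$. By nesting, every switch that multiplies a nonzero gate in (5) is therefore identically $1$ near $w(z)$. In that neighbourhood,
$$Q(z,w)-\tfrac\mu2\|w\|^2=\bar F(z)+\sum_vs_v^2\Big[W(\Theta_v)-\tfrac\mu2\|w_v/s_v\|^2-\Theta_v\varphi(w_v/s_v)\Big].$$
So $w(z)$ is stationary and has value $\bar F(z)$. By (a), it is the global maximizer. Stationarity gives $\mu\|w(z)\|\le B_Q$. At $z=0$ all gates vanish, so $w(0)=0$. ∎

### B.4 Proof of Lemma 3.4

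Let $j$ and $c_v=c_{i,v}$ be the counters before the call. The stated set is invariant under $\mathcal P$, and on it $|u_l|<1$ for all $l>j$.

Consequently $\nu(u_l)=0$ for $l>j$, and $o_v=0$ whenever $\mathrm{in}(v)>j$. All gates thus depend only on revealed coordinates, and $\Theta_v=0$ whenever $\mathrm{in}(v)>j$. A switch $\chi_v$ vanishes if $c_v<k$, and otherwise depends on a revealed coordinate.

It follows that $\Theta_v\chi_{\hat v}\varphi(w_v/s_v)$ can be nonzero only if $\mathrm{in}(v)\le j$ and either $v$ is a root or $c_{\hat v}=k$. In that case, either $c_v=k$ or the call increments $c_v$. By Lemma 3.1(c), the term is unchanged by $\mathcal P$.

The links $\Lambda_l$ with $l\ge j+2$ vanish, because $l-1\in P(l)$. Those with $l\le j$ involve only revealed coordinates. So does $\Lambda_{j+1}$, if the call reveals $z_{j+1}$.

In the remaining case, $j+1=\mathrm{out}(v)$ for a leaf with $c_v<k$. Then $\chi_v=0$, and this link contributes $-(1-M_v)\Lambda_{j+1}$ to $Q$. If $\Lambda_{j+1}\ne0$, then $o_{v'}=1$ for every $v'\succeq v$. Every node $v''>v'$ has $\mathrm{in}(v'')>j$, so $o_{v''}=0$. Hence $D_v=0$ and $M_v=1$. The contribution is therefore always zero. ∎

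### B.5 Proof of Lemma 3.5

Put $n_h=\lfloor k(h+1)/K\rfloor$, so that $n_{-1}=0$. Call iteration $t$ *lucky* if, for every $0\le h\le H$, block $i_t$ was sampled at least $n_h$ times in $[t-mb^{h-H},t)$.

For a lucky $t$, we can successively choose $n_h-n_{h-1}$ new visits in the $h$-th interval. A union bound over these choices gives
$$\Pr(t\text{ is lucky})\le\prod_{h=0}^Hb^{(h-H)(n_h-n_{h-1})}=b^{-\sum_{h=0}^{H-1}n_h}\le b^{H-kH^2/(2K)}\le\frac1{8Km},$$
where the last inequality follows from (4). So the first $\lfloor Rm/2\rfloor$ iterations contain at most $R/(16K)$ lucky ones in expectation.

Suppose that $z_n$ is revealed within these iterations. Define the *duration* of a node $v$ as the iteration revealing $\mathrm{out}(v)$ minus the iteration revealing $\mathrm{in}(v)$. The root durations sum to at most $Rm/2$, so at least $R/2$ roots have duration at most $m$.

The durations of a node's children sum to at most its own. From each such root, repeatedly choose a child of least duration. This gives a path $v_H,\dots,v_0$ on which $v_h$ has duration at most $mb^{h-H}$.

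Let $t$ be the iteration revealing $\mathrm{out}(v_0)$, and fix $h$. After $\mathrm{in}(v_h)$ was revealed, block $i_t$ raised its counters at $v_h,\dots,v_0$ from $0$ to $k$, one after another. It then made the call revealing $\mathrm{out}(v_0)$. These $k(h+1)+1$ calls occupy at least $n_h+1$ iterations in $[t-mb^{h-H},t]$. Thus $t$ is lucky.

One iteration reveals at most $K$ primal coordinates, so there are at least $R/(2K)$ lucky iterations. By Markov's inequality, this has probability at most $1/8$. ∎
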